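\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Checkpointing with offloading for heterogeneous chains:\\ an approximation scheme when stages are small\\ compared with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the activations of a deep network do not fit on a device, they can be recomputed, or sent to the host and fetched back while the device keeps working. This paper studies the best combination of the two for a heterogeneous chain, on one device with resident weights and one link to an unlimited host memory. Earlier dynamic programs optimize over restricted families of schedules. We compare with all schedules: a value may be recomputed, offloaded and fetched at any time and any number of times.

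Let $L$ be the number of stages and $W$ the largest memory footprint of one stage. If the memory limit $M$ is at least $\mathrm{poly}(1/\eps)\,W\log L$, we compute a schedule that respects this same limit and whose duration is within a factor $1+\eps$ of the optimum. The logarithm can be dropped if memory $(1+\eps)M$ is allowed. The running time is a fixed polynomial in the input size, times a factor doubly exponential in $\mathrm{poly}(1/\eps)$. We also show that schedules which recompute only on demand cannot achieve this guarantee.
\end{abstract}

\section{Introduction}

Back-propagation consumes activations in the reverse of the order in which they are produced, and for deep networks they often exceed the memory of the device. Two remedies leave the computed gradient unchanged. Checkpointing discards activations and recomputes them, which occupies the processor. Offloading copies them to the host, which occupies the link. Since the processor and the link work in parallel, a good schedule uses both.

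Beaumont, Eyraud-Dubois, Herrmann, Joly and Shilova~\cite{rotor} modeled checkpointing for chains whose stages have arbitrary sizes and durations. They computed the best \emph{memory persistent} schedule, showed that it need not be optimal, and left the combination with offloading to future work. A dynamic program for the combination was given in~\cite{pofo}, under assumptions on the form of the schedule. To our knowledge, no polynomial algorithm was known to approach the unrestricted optimum, even when every stage is small compared with the memory.

The main contribution of this paper is an approximation scheme for that case. In the model of Section~\ref{sec.model}, let $W$ be the footprint of the largest stage. When $M=\Omega(\eps^{-12}+\eps^{-3}\log L)\,W$, the scheme returns a schedule that uses memory at most $M$ and is at most $1+\eps$ times slower than the best one. Nothing is assumed about the durations of the stages, the bandwidth, or the schedules we compare with.

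The obstacle is that the problem does not split into subchains. During the backward phase of one part of the network, a schedule may recompute a distant part and offload the results, which feed another such computation later. In Section~\ref{sec.algo}, we show that this work can be moved in time until its dependencies are described by a constant number of time stamps. It can then be pooled, and optimized by a dynamic program over the positions of the chain. This uses slightly more memory than $M$. Section~\ref{sec.exact} removes the excess through a second result: above the threshold on $M$, giving up a small fraction $\eps$ of the memory costs only a fraction $O(\eps)$ of the time.

These results concern approximability. The threshold on $M$ and the dependence of the running time on $\eps$ are too large for direct use, and we report no experiments.

\section{Related Work}

For homogeneous chains, logarithmic memory suffices for a logarithmic slowdown~\cite{griewank}, and optimal checkpointing schedules are known in closed form~\cite{revolve}. Persistent schedules for heterogeneous chains are optimized in~\cite{gruslys,rotor}. The journal version~\cite{toms} of~\cite{rotor} proves that the heterogeneous problem is NP-hard, and gives a dynamic program based on a weaker form of persistence. Our Lemma~\ref{lem.pure} uses the same idea of a checkpoint that may move forward. We prove it in the form that we need. None of these works has transfers.

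Checkpointing with a second level of storage is solved in~\cite{aupy} for homogeneous chains and transfers that block the processor. Overlapped offloading of activations was introduced in vDNN~\cite{vdnn}. Without recomputation, its complexity and its relaxations are studied in~\cite{offload}.

The closest work is~\cite{pofo}, which combines both techniques on heterogeneous chains and is optimal within a restricted family. In particular, all offloading takes place before the loss is computed. POET~\cite{poet} lifts this restriction, for an energy objective, with an integer program that has no polynomial time bound. Planners such as Capuchin~\cite{capuchin} and SlackSwap~\cite{slackswap} are heuristics.

We use three standard tools: deleting the cheapest residue class~\cite{baker}, rounding a vertex of a linear program with few constraints~\cite{beckfiala}, and trimming the states of a dynamic program~\cite{woeginger}.

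\section{Modeling and Problem Formulation}
\label{sec.model}

\subsection{Back-propagation with Transfers}

We follow the notation of~\cite{rotor}. The chain has $L\ge2$ stages, the last being the loss. Stage $\ell$ has an output $a^\ell$, a gradient $\delta^\ell$, and a record $\bar a^\ell$ that contains $a^\ell$ and the intermediate results of the stage. The processor executes one operation at a time, without interruption.
\begin{itemize}
\item $F^\ell$ reads $a^{\ell-1}$ or $\bar a^{\ell-1}$, and writes either $a^\ell$ or $\bar a^\ell$, in time $u_f^\ell$.
\item $B^\ell$ reads $\bar a^\ell$ and one of $a^{\ell-1},\bar a^{\ell-1}$, and replaces $\delta^\ell$ by $\delta^{\ell-1}$, in time $u_b^\ell$.
\item An \emph{extraction} obtains $a^\ell$ from $\bar a^\ell$ in zero time.
\end{itemize}
The inputs of an operation must be resident on the device, and $F^\ell$ and $B^\ell$ may also have a memory overhead. A tensor can be deleted whenever it is not being read. The three forward operations of~\cite{rotor} correspond to choices of output and deletions. Weights stay on the device and are not counted.

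A link of bandwidth $\beta>0$ works in parallel with the processor. It performs one transfer at a time, without interruption. A \emph{store} copies a resident tensor to the host, whose memory is unlimited, and a \emph{load} copies a stored tensor back. A tensor of size $\omega$ takes time $\omega/\beta$ in either direction. It occupies device memory from the start of the operation or load that creates it.

A schedule starts with $a^0$ and $\delta^L$ on the device and ends with $B^1$. We write $\OPT(M)$ for the least makespan of a schedule whose memory usage never exceeds $M$. The \emph{footprint} of stage $\ell$ is the total size of $a^{\ell-1}$, $\bar a^\ell$, $\delta^\ell$, $\delta^{\ell-1}$ and its two overheads, and $W$ is the largest footprint. All data are nonnegative rationals, and logarithms are in base 2.

\subsection{Reduction to the Reversal of a Sequence}

In the \emph{reversal problem}, there are values $x_1,\dots,x_n$ of sizes $w_p\le W$. \emph{Step} $p$ computes $x_p$ from $x_{p-1}$ in time $u_p$. Step 1 needs no input, and $u_1=0$. \emph{Visit} $p$ reads $x_p$ and takes time $v_p$. The visits must be performed in the order $n,\dots,1$. Transfers and deletions are as above. We identify a value with its position, and write $w(A)$, $u(A)$, $v(A)$ for sums over a set $A$.

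\begin{lemma}\label{lem.red}
Let $n=2L$, $x_{2\ell-1}=a^{\ell-1}$, $x_{2\ell}=\bar a^\ell$, $u_{2\ell}=u_f^\ell$ and $v_{2\ell-1}=u_b^\ell$, all other times being zero. Schedules of the chain and of this reversal problem can be converted into each other with no increase in makespan and $O(W)$ additional memory.
\end{lemma}

\begin{proof}
Extractions are the odd steps. Replace $F^\ell$ by step $2\ell$, with an extraction before or after it if needed. Replace $B^\ell$ by an extraction if needed and the visits $2\ell,2\ell-1$, and forget the gradients. Conversely, keep $a^0$ and the current gradient resident, retain $\bar a^\ell$ from visit $2\ell$ on, and run $B^\ell$ at visit $2\ell-1$.
\end{proof}

\section{An Approximation Scheme}
\label{sec.algo}

\subsection{Considerations on Recomputation on Demand}

Call a schedule \emph{on-demand} if, for every $\ell$, the forward operations between $B^{\ell+1}$ (or the start) and $B^\ell$, if any, are $F^j,F^{j+1},\dots,F^\ell$ for some $j$. The sequences produced by the recursion of~\cite{rotor} have this form, whatever transfers are inserted into them. This restriction has a cost even when stages are small.

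\begin{proposition}\label{prop.gap}
There are chains with $W=2$ and $M=\Theta(L)$ on which every on-demand schedule has makespan at least $(25/24-o(1))\,\OPT(M)$ as $L\to\infty$.
\end{proposition}

\begin{proof}
Let $k$ be a multiple of 3, $M=k+5$ and $\beta=1$. All $a^\ell$ and $\bar a^\ell$ have size 1. Gradient sizes, overheads and backward times are zero. There are $k$ lower stages of forward time $1/3$, followed by $4k/3$ upper stages of forward time 1.

During the forward phase, which lasts $5k/3$, keep $a^0$, store the first $k/3$ upper records and keep the last $k$. Once the kept records are consumed, load and consume the stored ones while recomputing the $k$ lower records. Hence $\OPT(M)\le2k$.

Give weight $1/2$ to upper records and $1/4$ to lower ones. In an on-demand schedule, the records absent from the device when $B^L$ starts weigh at least $2k/3+k/4-(k+5)/2=5k/12-O(1)$. Each must then be loaded or recomputed. Until a lower stage is first recomputed, the processor and the link each supply weight at most $1/2$ per time unit. The run that starts at that moment executes every upper stage still needed, so we credit those stages to the processor. From then on the processor supplies at most $3/4$ per time unit, and the link at most $1/4$. The makespan is thus at least $5k/3+5k/12-O(1)=25k/12-O(1)$.
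\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th.main}
There are an absolute constant $\Gamma$ and a deterministic algorithm that, given a chain, $\beta$, $M$ and $\eps\in(0,1)$, returns a schedule of makespan at most $(1+\eps)\OPT(M)$ using memory
\begin{enumerate}
\item[(a)] at most $(1+\eps)M$, provided $M\ge\Gamma\eps^{-12}W$;
\item[(b)] at most $M$, provided $M\ge\Gamma(\eps^{-12}+\eps^{-3}\log L)W$.
\end{enumerate}
Its running time is $f(\eps)$ times a fixed polynomial in the input size, where $f(\eps)=2^{2^{\mathrm{poly}(1/\eps)}}$.
\end{theorem}

We prove (a) in this section and (b) in the next. By Lemma~\ref{lem.red} we may work with the reversal problem. Let $T$ be its optimal makespan with memory $M$, and choose the time unit so that $\beta=1$. We assume that $1/\eps$ is a sufficiently large multiple of 8, and we set
\[
V=\eps^2M,\qquad \kappa=\eps^{-3},\qquad\text{with } W\le\eps^{12}M .
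\]
The notation $O(\cdot)$ hides only absolute constants. Since $\eps$ can be rescaled, it suffices to obtain makespan $(1+O(\eps))T$ and memory $(1+O(\eps))M$.

\subsection{Reversal without Transfers}

A \emph{program} is a sequence of steps, deletions and visits. Its \emph{step time} is the total duration of its steps.

\begin{lemma}\label{lem.pure}
Given $p\le t$ and $m$, consider programs that start from $x_p$ alone and visit $t,\dots,p$. One can compute in polynomial time a number $\rho(p,t,m)\in[0,\infty]$ such that every such program holding at most $m$ at each visit has step time at least $\rho(p,t,m)$. If this number is finite, one also obtains a program with that step time and peak memory at most $m+3W$.
\end{lemma}

\begin{proof}
For $p\le q\le t$, let $R(p,q,t,m)$ be the least step time of a program that starts from $x_p$ alone, visits $t,\dots,q$, and holds at most $m$ at each visit. We claim that it is the least of the following terms, or $\infty$ if none applies:
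\begin{align}
&0 &&\text{if } p=t,\ w_p\le m,\label{r1}\\
&u_{p+1}+R(p+1,q,t,m) &&\text{if } p<q,\label{r2}\\
&u_{p+1}+R(p+1,j+1,t,m-w_p)+R(p,q,j,m) &&\text{for } q\le j<t.\label{r3}
\end{align}
Here programs use only steps above $p$. Each term describes a feasible program. In \eqref{r3}, $x_p$ is pushed on a stack during the first (\emph{upper}) call, and popped to start the second (\emph{lower}) call.

Conversely, take a feasible program with $p<t$. We may assume that it never holds two copies of a value, and that every copy it computes contributes to a visit. Let $Z$ be the set resident at visit $t$. All steps $p+1,\dots,t$ precede that visit, so we may assume that $Z$ is produced by a single pass. Every later copy descends from exactly one member of $Z$ through steps executed after visit $t$. Call $x_p$ and its descendants in this sense \emph{low}. If no visited copy is low, then $p<q$, and $x_p$ is not needed after the first step. The step time is then at least \eqref{r2}.

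Otherwise let $j<t$ be the largest position visited with a low copy. We show that every $j'<j$ is also visited with a low copy. For each of these two visits, follow in time the most recent ancestor of the visited copy. It is always resident, and its position increases one unit at a time. If the copy of $j'$ is not low, the ancestor for $j$ is below the ancestor for $j'$ at visit $t$, and above it at visit $j$. At some moment they have the same position, hence are the same copy, which is a contradiction.

After the first pass, the program thus splits into a high part that visits $t,\dots,j+1$ and a low part that visits $j,\dots,q$. Among the sets of low copies resident at the visits $t,\dots,j+1$, let $Y$ have the least size. If $w(Y)\ge w_p$, the high part holds at most $m-w_p$ at its visits, and the step time is at least \eqref{r3}. If $w(Y)<w_p$, then $p\notin Y$, and so $p<q$. Create $Y$ during the first pass, delete $x_p$, and leave $Y$ untouched until the visit at which it occurred. This increases neither the step time nor the memory at any visit, so the step time is at least \eqref{r2}. This proves the claim.

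Round the sizes down to multiples of $W/n$, and let $\rho(p,t,m)$ be $R(p,p,t,m)$ for the rounded sizes. Only $O(n^2)$ values of $m$ matter, so the computation is polynomial. The resulting program holds a stack of true size at most $m+W$, and two working values.
\end{proof}

This settles two extreme cases. If $T\le\eps M$, an optimal schedule stores at most $\eps M$ data. Keeping these data and $x_1$ on the device turns it into a program, so the program for $\rho(1,n,(1+\eps)M+W)$ suffices. If $T\ge nM$, it suffices to store and reload every value without overlap, which adds at most $2nW\le\eps T$ to the unavoidable computation. The algorithm tries both schedules. In the rest of this section, $\eps M\le T\le nM$, and in particular $V\le\eps T$.

\subsection{Plans}

A \emph{round} consists of loads, a forward pass, visits, a second forward pass, and stores. It is described by the following sets of positions. The set $I$ is loaded, after which $S$ is resident. The steps $C$ are executed, after which $H$ is resident. An interval $J$, possibly empty, is visited. The steps $C'$ are executed, after which $K$ is resident. Finally $O$ is stored.

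The interval $J$ is divided into \emph{gaps}. A gap $[p,t]$ has a \emph{budget} $m\le2M$, which is a multiple of $V$, and is processed by the program for $\rho(p,t,m)$.

Write $A\to_C A'$ if $A'\subseteq A\cup C$ and $p-1\in A\cup C\cup\{0\}$ for all $p\in C$. A \emph{plan} is a sequence of \emph{triples} of rounds, together with a set $D$ of values to be stored when first computed. It must satisfy the following rules, where $K^-$ is the set $K$ of the previous round, initially empty.
\begin{enumerate}
\item[(P1)] $I\subseteq S\subseteq K^-\cup I$, $\;S\to_C H\to_{C'}K$, and $O\subseteq K$. The set $H\cap J$ consists of the lowest positions of the gaps.
\item[(P2)] The second round of a triple has $I=\emptyset$ and $|C|+|C'|+|J|\le1$. The third has $C=C'=J=O=\emptyset$.
\item[(P3)] The intervals $J$ partition $[1,n]$ in decreasing order. A position occurs in no set after its visit.
\item[(P4)] Each $p\in I$ is in $O$ in an earlier round, or is in $D$ and in $C\cup C'$ in an earlier round.
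\end{enumerate}
The first round of a triple stands for a short period of arbitrary activity. The other two stand for one operation of any length, overlapped with stores and then with loads.

The \emph{vector} of a round has six coordinates: $i=w(I)$, $o=w(O)$, $s=w(S)$, $k=w(K)$, and
\[
c=u(C)+u(C')+v(J)+\sum_{\text{gaps}}\rho(p,t,m),\qquad
h=\max\Bigl\{w(H),\ \max_{\text{gaps}}\bigl(m+w(H\cap[1,p-1])\bigr)\Bigr\}.
\]
With subscripts for its three rounds, the \emph{duration} of a triple is
\[
\max(c_1,\,i_1+o_1)+\max(c_2,\,o_2+i_3).
\]
The \emph{cost} of a plan is $w(D)$ plus the sum of the durations. A plan is \emph{good} if it has $O(T/V)$ triples, every $c_1$ is $O(V)$, every $s,h,k$ is at most $M+O(V)$, and its cost is at most $(1+O(\eps))T$. A plan stays good if every coordinate grows by $O(\eps V)$ and $w(D)$ grows by $O(\eps T)$. We use this fact a bounded number of times.

\begin{lemma}\label{lem.real}
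A good plan can be turned in polynomial time into a schedule with makespan $(1+O(\eps))T$ and memory $M+O(V)$.
\end{lemma}

\begin{proof}
\emph{Computation.} Consider a pass $A\to_C A'$. The set $C\setminus A$ splits into maximal intervals, each computed from its own source in $A$, or from nothing. Delete the values of $A$ that are neither sources nor in $A'$. Then run each interval, retaining only members of $A'$, and delete its source unless it is in $A'$. While an interval runs, memory exceeds its level at the end of that interval by at most $3W$. Running first the intervals that decrease memory gives a peak of at most $\max(w(A),w(A'))+3W$. Gaps are processed from the top down, within memory $h+3W$.

\emph{Transfers.} Let $U=O(V)$ be the maximum of $V$ and all $c_1$. List the loads in the order of the rounds, and likewise the stores. If a second round stores the output of its operation, list this store last in that round. The link follows two counters $a$ and $b$, initially zero. It keeps completed the shortest prefix of the loads of size more than $a+U$ (all loads if there is none), and the shortest prefix of the stores of size at least $b-U$. Initialization takes time $O(U)$, and raising a counter by $z$ takes time at most $z+W$.

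For each triple, choose $i'\le i_1$ and $o'\le o_1$ with $i'+o'=\min(c_1,i_1+o_1)$, and proceed as follows.
\begin{enumerate}
\item Delete $K^-\setminus S_1$ and raise $a$ by $i_1-i'$. All of $I_1$ is now loaded, since $i'\le U$.
\item Compute the first round, while raising $a$ by $i'$ and $b$ by $o'$. These stores belong to earlier rounds, since $o'\le U$.
\item Raise $b$ by $o_1-o'$, and delete $K_1\setminus S_2$.
\item Run the operation of the second round. Meanwhile raise $b$ by $o_2$, delete $K_2\setminus S_3$, and raise $a$ by $i_3$. The stores do not reach the output of the operation, since $W\le U$.
\end{enumerate}
This takes the duration of the triple plus $O(W)$. The deletion of a value is postponed while it is in use or waiting to be stored. Such values, and those loaded in advance, occupy $O(U)$ memory.

When a value of $D$ is first computed, it enters a separate buffer. Whenever this buffer reaches size $V$, we wait for the current transfer to end, and store the buffer while everything else is paused. The total delay is at most $(1+W/V)\,w(D)$.

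A load may come up before its value has reached the host. We then skip it. By (P4), the value enters a store buffer before it is needed, and we retain that copy in the space that the load would have taken. The makespan is at most $(1+\eps)$ times the cost, plus $O(V)$, plus $O(W)$ per triple.
\end{proof}

The \emph{first step} of a position is the first execution of its step.

\begin{lemma}\label{lem.extract}
There is a good plan made of a forward part, which has all the first steps and no visit, followed by a backward part. Every operation in a second round of this plan is a first step or a visit.
\end{lemma}

\begin{proof}
Take an optimal schedule, and remove everything that concerns a value after its visit. Split it at the end of the first step of $n$, and cut each part into periods as follows. From the current time $\tau$, consider time $\tau+V$. If an operation is then in progress, a \emph{short period} runs until its start, and the operation forms a \emph{long period}. Otherwise the short period runs until $\tau+V$, or the end of the part, and the long period is empty. There are at most $T/V+2$ such pairs, and each becomes a triple. Assign every transfer to the period in which it ends. The transfers of a period have total size at most its length plus $W$.

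\emph{Long periods.} Let $S_2$ be the set resident at the start. If the operation is a first step, put it in $C_2$. If it is a visit, make it a gap of budget $V$. If it is a repeated step, omit it and put its value in $D$. The second round retains all unvisited values, and stores those among them that are stored during the period. Any other unvisited value stored during the period was loaded during it, and so was already on the host. In the third round, $S_3=H_3=K_3$ is the set resident at the end, and $I_3=S_3\setminus K_2$.

\emph{Short periods.} Let $I$ be the set of values that are loaded during the period and were on the host at its start. Load them at the start. Retain them, as well as every value stored during the period, until their visit or the end of the period. Let $O$ be the set of stored values not yet visited, and store them at the end. The period is now a program that leads from a set $S$ to a set $K$ within memory $M+O(V)$. If it has no visit, take $H=S$ and $C=\emptyset$, and let $C'$ be the set of its steps.

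Suppose that it visits an interval $J$. Cut $J$ into $O(M/V)$ blocks, each meeting $S$ in size at most $2V$. Add the lowest value of each block to $D$, $I$ and $S$, retain it until its visit, and omit the steps that produce it. This respects (P4), because the forward part is over. The added size is $O(WM/V)=O(\eps V)$. The blocks, and the \emph{base} formed by the positions below $J$, now evolve independently.

For each block, choose a moment, no later than its first visit, at which its resident values have least size. For the base, choose such a moment over the whole period. Let $H$ be the union of these smallest sets, so that $w(H)\le w(S)$. Let $C$ consist of the steps of each block, and of the base, that precede its chosen moment. Let $C'$ consist of the later steps of the base. Then $S\to_C H\to_{C'}K$.

The positions of $H\cap J$ divide $J$ into gaps. Consider a gap $[p,t]$, and retain $x_p$ until its visit. The steps in $[p+1,t]$ that follow the chosen moment form, with the visits of the gap, a program that starts from $x_p$ alone. At each of these visits, the base and each lower block hold at least the size of their share of $H$. The share of $H$ in the block of the gap is at most $2V+W$. Hence this program holds at most $M+O(V)-w(H\cap[1,p-1])$ at each visit. Take as budget its largest holding at a visit, rounded up to a multiple of $V$. Then $h\le M+O(V)$, and $\rho(p,t,m)$ is at most the step time of the program.

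No execution of a step has been counted twice, so $c_1$ is at most the length of the short period. Each triple therefore lasts at most the length of its two periods plus $O(\eps V)$, and adds $O(\eps V)$ to $w(D)$.
\end{proof}

\subsection{Outlines}

A position may take part in many rounds of a plan, which prevents a direct search. We now give a description in which it takes part in a bounded number of rounds.

A \emph{piece} on an interval $[p,q]$ is a sequence of $\kappa$ triples that involves only positions of this interval and satisfies (P1) and (P2), with $p-1$ in the role of $0$. Its vector lists the $18\kappa$ coordinates of its rounds. To \emph{anchor} it, when $p>1$, we add $p-1$ to $D$, to the set $I$ of its first round, and to all its sets $S,H,K$. This supplies the missing input, and raises $w(D)$ and each coordinate by at most $W$.

A \emph{side piece} has no visit, no step in a second round, and no step longer than $W/\eps$. The union of side pieces on $[1,n]$, taken set by set, is a side piece whose vector is at most the sum of theirs.

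Let $\mathcal Y$ be the set of vectors of dimension $18\kappa$ whose coordinates are multiples of $\eps^2V$ in $[0,2M]$. Put
\[
G=|\mathcal Y|/\eps^4,\qquad E_0=(G+1)^{1/\eps}.
\]
A \emph{class} consists of an \emph{era} in $\{1,\dots,2E_0+2\}$ and an \emph{allowance} $y\in\mathcal Y$. There are $2^{\mathrm{poly}(1/\eps)}$ classes.

An \emph{outline} consists of a set $D$ and two partitions of $[1,n]$, into \emph{forward} and \emph{backward} intervals. Each interval has a class and carries a piece, called its \emph{main piece}. Each class has a side piece on $[1,n]$, called its \emph{pool}. In time order, the forward intervals come first, from bottom to top, followed by the backward intervals from top to bottom. We require the following.
\begin{enumerate}
\item[(O1)] Eras are nondecreasing in time order, and forward eras are smaller than backward eras. A forward piece has no visit, executes every step of its interval, and satisfies (P4) on its own. A backward piece satisfies (P3) on its interval.
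\item[(O2)] A position occurs only in pools whose era is strictly between the eras of its two intervals.
\item[(O3)] A value loaded by a pool or a backward piece is in $D$, or is stored by a piece of smaller era. For a backward piece, a store in an earlier round of the same piece also suffices.
\item[(O4)] If a class with allowance $y$ has $\nu$ intervals, its pool has vector at most $\nu(y+7\eps V\mathbf 1)$, and is empty if $\nu=0$.
\end{enumerate}
Each interval is measured as $\kappa$ triples with vector $z+y$, where $z$ is the vector of its main piece and $y$ its allowance. The cost of an outline, and its being good, are then defined as for plans.

\begin{lemma}\label{lem.compress}
There is a good plan with at most $\kappa E_0$ triples, or there is a good outline that satisfies (O4) with the stronger bound $\nu y$.
\end{lemma}

\begin{proof}
Take the plan of Lemma~\ref{lem.extract}, and assume that it has more than $\kappa E_0$ triples.

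\emph{Epochs.} Cut each of its two parts into \emph{epochs} of $\kappa$ triples. \emph{Seal} every epoch: in its first round, replace $I$ by $S$ and add $S$ to $D$. No epoch now inherits resident values, and we can pad the last epoch of each part with empty triples. Sealing costs $O(M)=O(\eps\kappa V)$ per epoch, so the plan stays good.

If an epoch has no first step and no visit, delete it and put the values that it stores in $D$. Their size is at most its duration, so the cost does not increase. Let $E$ be the number of remaining epochs. If $E\le E_0$ we are done, so assume $E>E_0$.

The positions that have their first step or their visit in a given epoch form a nonempty interval. These are the forward and backward intervals, and the restriction of an epoch to its interval is its main piece. Every other position occurring in the epoch lies below the interval, has its first step in an earlier epoch, and has its visit in a later one.

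Among these other positions, replace each step longer than $W/\eps$ by a load, by adding its value to $D,I,S,H$. Such steps occur only in first rounds, where $c_1=O(V)$, so this adds size $O(\eps V)$ per triple. The restriction of the epoch to these positions is now a side piece. The vectors of the main and side pieces add up to that of the epoch.

\emph{Layers.} An \emph{item} is an occurrence of a position in one of the sets $I,S,C,H,C',K,O$ of a side piece. Give each item one parent that justifies it under (P1) or (P4). For an item of $S$, choose the item of $I$ when there is one. The roots are the occurrences of step 1 and the loads justified by $D$ or by a main piece. This defines a forest. The \emph{depth} of an item is the number of stores among its proper ancestors.

All stores together have size $O(T)$. For some residue modulo $1/\eps$, the stores whose depth has this residue thus have size $O(\eps T)$. Put their values in $D$ and make their children roots. All depths are now less than $1/\eps$.

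The items of depth $j$ in an epoch form a side piece, its \emph{layer} $j$. A load in layer $j$ is a root, or has its parent in layer $j-1$ of the same or an earlier epoch. The \emph{type} of a layer is its vector rounded up to $\mathcal Y$. The allowance of an epoch is the sum of the types of its $1/\eps$ layers. It exceeds the vector of the side piece by at most $\eps V$ in each coordinate, and so belongs to $\mathcal Y$.

\emph{Moving the layers.} We move all layers toward the \emph{turn}, the boundary between the two parts. Let $d_0=\lfloor E/E_0\rfloor$ and $d_j=d_0(G+1)^j$. For layer $j$, let $d=d_j$ in the forward part and $d=d_{1/\eps-1-j}$ in the backward part. In both cases $Gd\le E$.

Cut the part into at most $2E/(Gd)$ groups of at most $Gd$ consecutive epochs. Within a group, for each type, list the epochs whose layer $j$ has this type, in order toward the turn. Move each of these layers $d$ places along the list. Discard those that fall off its end, and put the values that they store in $D$.

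Over both parts and all depths, the number of discarded layers is at most
\[
\frac2\eps\cdot\frac{2E}{Gd}\cdot|\mathcal Y|\,d=4\eps^3E.
\]
Each stores $O(\kappa M)$ data, and $E\kappa=O(T/V)$, so $w(D)$ grows by $O(\eps T)$. Every other layer moves by at least $d$ and at most $Gd$ epochs, within its own part. An epoch receives at most one layer of each depth, of the same type as the layer it had.

\emph{Eras and pools.} Cut each part into eras of $d_0$ consecutive epochs, the last possibly shorter. There are at most $2E_0+2$ eras. The pool of a class is the union of the layers received by its epochs, so its vector is at most $\nu y$. Condition (O1) holds by construction.

A layer started strictly between the first step and the visit of each of its positions. It has moved at least $d_0$ epochs toward the turn, without crossing it. This gives (O2).

For (O3), consider a load in layer $j+1$ whose parent, in layer $j$, was not discarded. If both are in the forward part, the load is now later than its parent by at least $d_{j+1}-Gd_j\ge d_0$ epochs. If both are in the backward part, the parent has moved earlier by at least $d_0$ more than the load. If they are in different parts, the parent is in the forward part. In all cases the parent has a smaller era. Any other load concerned by (O3) is justified by $D$, or within its own backward piece, or by a store of smaller era because of (O1) and (O2).
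\end{proof}

\begin{lemma}\label{lem.expand}
A good outline can be turned into a good plan in polynomial time.
\end{lemma}

\begin{proof}
Consider a class with $\nu\ge1$ intervals and allowance $y$, and let $\gamma=\eps^6M$. Cut its pool, by position, into consecutive side pieces. Start each at a position that occurs in the pool, and end it as soon as its coordinates sum to at least $\gamma$. One position contributes at most $2W/\eps\le\gamma$ to a coordinate. This gives $O(\nu\kappa M/\gamma)=O(\nu\eps^{-9})$ pieces, which we anchor. Their vectors $z_1,z_2,\dots$ have coordinates at most $3\gamma$. Since $\eps^{-9}W\le\eps V$, they sum to at most $\nu(y+O(\eps V)\mathbf 1)$, and $w(D)$ grows by $O(\nu\eps V)$.

We divide these pieces into $\nu$ groups. Take a vertex of the polytope
\[
\Bigl\{\lambda:\ 0\le\lambda_j\le1,\ \ \sum_j\lambda_jz_j=\frac1\nu\sum_jz_j\Bigr\}.
\]
It has at most $18\kappa$ fractional entries. The pieces with $\lambda_j>0$ form a group whose sum exceeds the average $\frac1\nu\sum_j z_j$ by at most $54\kappa\gamma=54\eps V$ in each coordinate. The other pieces sum to at most $\nu-1$ times this average, and we repeat with $\nu-1$. Every group thus has vector at most $y+O(\eps V)\mathbf 1$.

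Give one group to each interval of the class, and take its union with the anchored main piece. Concatenate the results in time order. Rules (P1) and (P2) are preserved. By (O1) and (O2), every position in a group, and every anchor, has its first step earlier and its visit later, and lies below the main interval. This gives (P3), and shows that the vector of a union, including $h$, is at most the sum of the vectors. Rule (P4) follows from (O1)--(O3). The coordinates exceed those of the outline by $O(\eps V)$, and $w(D)$ has grown by $O(\eps T)$.
\end{proof}

\subsection{The Dynamic Program}

\begin{lemma}\label{lem.dp}
Within the time bound of Theorem~\ref{th.main}, one can compute a list of plans and outlines, one of which is good.
\end{lemma}

\begin{proof}
We describe the search for outlines. The \emph{column} of a position records:
\begin{itemize}
\item whether it is in $D$, and in each set of each round of its two main pieces and of every pool;
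\item the classes of its two intervals, and whether it is an endpoint of each;
\item the round of its visit, and the endpoints and budget of its gap.
\end{itemize}
There are $f(\eps)n^2$ possible columns, and an outline is determined by its $n$ columns. Apart from (O4) and the bound on the number of operations in (P2), every condition involves one column or two consecutive columns.

Consider a segment of consecutive columns. A main piece is \emph{open} if the segment contains some but not all of its interval, so at most four are open. The \emph{discrete data} of the segment are its end columns, whether these share their forward or backward interval, and which second rounds of the open pieces already have an operation. These data decide whether two adjacent segments can be joined, and determine the discrete data of the result. The \emph{numerical data} are:
\begin{itemize}
\item the contributions of the segment to $w(D)$, to the vectors of the pools, and to the vectors and sizes $w(H)$ of the open pieces, a gap being counted at its lowest position;
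\item for the intervals wholly in the segment, their number in each class, their total duration, their largest $c_1$, and their largest $s$, $h$ or $k$.
\end{itemize}
These are $\Delta=2^{\mathrm{poly}(1/\eps)}$ numbers. When segments are joined, the new numbers are obtained from the old ones and from nonnegative constants by sums and maxima. For instance, the pairs $(w(H),h)$ of a lower and an upper segment, say $(w',h')$ and $(w'',h'')$, combine into $(w'+w'',\max(h',w'+h''))$.

Raise every individual term $w_p$, $u_p$, $v_p$ or $\rho$ that occurs to at least $\eps^4M/n$. This changes $w(D)$ and each coordinate by $O(\eps^4M)$. Discard segments with a size or time above $10nM$. The outline of Lemma~\ref{lem.compress} has no such segment, since it has at most $2n$ intervals and $T\le nM$.

Process a balanced binary tree over $[1,n]$ from the leaves up. At a node, join all compatible pairs of segments kept at its children. Place each nonzero number between consecutive powers of $1+\eta$, where $\eta=\eps^3/(4\lceil\log n\rceil)$, and treat zero separately. Keep one segment for each combination of discrete data and of such ranges.

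Sums and maxima preserve relative errors. By induction, a node of height $j$ keeps a segment with the same discrete data as the outline of Lemma~\ref{lem.compress}, and with all numbers within a factor $(1+\eta)^{j+1}$ of its numbers, in both directions. At the root this factor is at most $1+\eps^3$. The corresponding candidate is therefore good. Its classes without intervals have empty pools, because zeros are preserved. In every other class, its pool has vector at most $\nu(1+\eps^3)^2(y+O(\eps^4M)\mathbf 1)\le\nu(y+7\eps V\mathbf 1)$. We list all candidates at the root that satisfy (O4).

Each number has $O(\eta^{-1}\log(n/\eps))$ ranges. Since $(\log n)^{2\Delta}\le\Delta^{O(\Delta)}n$, a node keeps $f(\eps)n^{O(1)}$ segments.

Plans with a given number of triples, at most $\kappa E_0$, are found in the same way. A column then records the memberships of a position in all rounds, and the numerical data are $w(D)$ and the vector and size $w(H)$ of each round.
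\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}(a)]
Apply the constructions of Lemmas~\ref{lem.expand} and~\ref{lem.real} to every member of the list, and add the two schedules for the extreme cases. Convert all these schedules by Lemma~\ref{lem.red}, and return the fastest one that meets the required memory bound.
\end{proof}

\section{Meeting the Memory Limit Exactly}
\label{sec.exact}

We now show that a small fraction of the memory can be given up at a proportional cost. We first do so for the programs used inside gaps.

\begin{lemma}\label{lem.thin}
For every integer $\lambda\ge2$, the program for $\rho=\rho(p,t,m)$ can be changed into one with step time at most $(1+2/\lambda)\rho$ and memory at most $(1-\frac1{2\lambda})m+O(\lambda W\log n)$.
\end{lemma}

\begin{proof}
In the recursion \eqref{r1}--\eqref{r3}, the \emph{rank} of a call is the number of lower calls among itself and its ancestors. Let $r=\lambda\lceil\log n\rceil$. Consider an outermost call of rank $r$, which visits $t',\dots,q'$. Each step in $[q'+1,t']$ was executed at least $r$ times before this call, once just before or within the upper sibling of each of these $r$ lower calls.

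Replace the call by an advance to $q'$, which it had to perform anyway, followed by recursive bisection of $[q',t']$. Bisection executes each step at most $\lceil\log n\rceil$ times and holds $O(\log n)$ values. The intervals $[q',t']$ are disjoint, so the step time grows by at most $\rho/\lambda$.

The rest of the program consists of \emph{sweeps}. Each starts at the root or at a lower call, and runs forward to a visit while pushing values. At any time, the stack is a concatenation of prefixes of the lists pushed by at most $r$ sweeps.

Cut the list of each sweep into consecutive packets of size between $W$ and $2W$, the last possibly smaller. Mark the packets, other than the first, whose index is in one residue class modulo $\lambda$. The sweep no longer retains marked packets. When the top value of a marked packet is to be popped, recompute the packet from the top of the preceding packet, which is resident. Different packets repeat disjoint parts of the sweep, so the best residue adds at most a fraction $1/\lambda$ of its time.

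In a prefix of size $z$, the marked packets that are absent have total size at least $z/(2\lambda)-O(W)$. Summing over at most $r$ prefixes gives the memory bound.
\end{proof}

\begin{theorem}\label{th.thin}
Let $1/\eps$ be a sufficiently large multiple of 8, and let $M\ge(\eps^{-12}+\eps^{-3}\log L)W$. Then $\OPT((1-\eps)M)\le(1+O(\eps))\,\OPT(M)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.red}, it suffices to reach memory $(1-2\eps)M$ and makespan $(1+O(\eps))T$ in the reversal problem. With $\lambda=1/(8\eps)$, Lemma~\ref{lem.thin} gives programs with memory $(1-4\eps)m+O(V)$ and step time $(1+16\eps)\rho$. If $T\le\eps M$, we apply it to $\rho(1,n,(1+\eps)M+W)$ and are done.

Otherwise take the plan of Lemma~\ref{lem.extract}. Neither that lemma nor Lemma~\ref{lem.real} uses the bound $T\le nM$. Cut the whole plan into epochs of $\kappa$ triples, the last possibly shorter, and seal them. The first epoch needs no sealing, so this costs $O(\eps T)$. We treat each epoch separately.

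\emph{Selecting cells.} The \emph{watched sets} of the epoch are the sets $S,H,K$ of its rounds and, for each round and each budget $m$ used in it, the part of $H$ below the highest gap of budget $m$. There are $O(\kappa M/V)=O(\eps^{-5})$ of them. Greedily cut $[1,n]$ into $O(\eps^{-10})$ intervals, called \emph{cells}, so that each meets every set $S,H,K$ in size at most $2\eps^7M$, and none straddles an end of an interval $J$.

For a cell $Z$, let $\tau(Z)$ be the total time of its loads, its stores, and its steps in the sets $C,C'$ of the epoch. These times sum to at most twice the duration of the epoch. Minimize $\sum_Z\xi_Z\tau(Z)$ over $0\le\xi_Z\le1$, subject to
\[
\sum_Z\xi_Z\,w(X\cap Z)=4\eps\,w(X)\qquad\text{for every watched set }X.
\]
The constant vector $4\eps$ is feasible, and an optimal vertex has $O(\eps^{-5})$ fractional entries. \emph{Select} the cells with $\xi_Z=1$. Their times $\tau(Z)$ sum to at most $8\eps$ times the duration of the epoch, and they cover size at least $4\eps\,w(X)-O(V)$ of every watched set $X$.

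\emph{Postponing their work.} Keep the highest value of every cell resident during the epoch, from its first step until its visit. Those computed before the epoch are put in $D$ and loaded at its start. Until the visits begin, also keep the highest value computed so far. This takes $O(\eps^{-10}W)=O(V)$ memory and time per epoch, and makes the cells independent of each other.

Remove the other occurrences of the selected cells from the sets $I,S,C,H,C',K,O$, except for their first steps, and put the values that they stored in $D$. All remaining passes and loads can still be executed. The only values missing are the lowest values of gaps, when they lie in selected cells.

Execute the plan as in Lemma~\ref{lem.real}, using the programs of Lemma~\ref{lem.thin} in the gaps. Just before the highest gap whose lowest position is in a selected cell $Z$, let the current transfer end and pause everything. Replay the original actions of $Z$, from the start of the epoch up to the current set $H$. Since the epoch is sealed, this needs only stored or buffered values and the resident value just below $Z$. It takes time at most $\tau(Z)+W$ and memory $O(V)$.

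The cell $Z$ lies within a single interval $J$, so it is replayed only once, and its restored values are consumed before the next replay. Over all epochs, the added time is $O(\eps T)$. Every watched set, and the memory of every gap program, has shrunk to a fraction $1-4\eps$ of its former bound, plus $O(V)$. The peak memory is thus $(1-4\eps)M+O(V)\le(1-2\eps)M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}(b)]
Choose $\eps'=\Theta(\eps)$ small enough, with $1/\eps'$ a multiple of 8. Apply part (a) with accuracy $\eps'$ and limit $(1-\eps')M$. The schedule uses memory at most $(1+\eps')(1-\eps')M\le M$. By Theorem~\ref{th.thin}, its makespan is at most $(1+\eps')(1+O(\eps'))\OPT(M)\le(1+\eps)\OPT(M)$.
\end{proof}

\section{Conclusion}

For heterogeneous chains, the best combination of checkpointing and overlapped offloading can be approximated to any fixed accuracy in polynomial time, within the given memory, once the device can hold a large enough multiple of $\log L$ stages. The guarantee holds against all schedules, and recomputation on demand cannot achieve it.

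Three questions remain. The proof does not cover chains in which one stage fills a large fraction of the memory. It does not cover the offloading of weights, because steps that share a loaded weight cannot be separated into layers at no cost. Finally, it would be useful to know whether a similar guarantee is possible with a practical dependence on $\eps$.

\end{document}
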